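\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\logit}{\operatorname{logit}}
\allowdisplaybreaks

\title{Cox Mediation Analysis with Multiple Confounded Mediators:\\
Identification from Independent Effect Heterogeneity\\ without a Rare Outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mediation of the effect of a randomized binary exposure on a censored event time. The mediators and the outcome share an unmeasured cause, which enters a Cox model as a frailty. Individual exposure effects on the mediators are assumed independent of this cause. There is no instrument or proxy, and the outcome need not be rare. If the frailty has a finite mean and the mediators have all exponential moments, we show that the natural direct and indirect effects on the survival curve are identified if and only if the between-arm difference of mediator means lies in the column space of the between-arm difference of mediator covariances. Path-specific effects are identified for linearly related mediators with known order and uncorrelated, nondegenerate individual effects. Under further support and regularity conditions, the mediators may act nonparametrically. For the ordinary Cox model with independent censoring and a nonsingular covariance difference, a two-step moment estimator of the log hazard effects converges at rate $n^{-\rho/(2\rho+1)}$ under a frailty moment bound of order $1+\rho$. This rate is minimax, and it cannot be improved even if the frailty is independent of the mediators.
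\end{abstract}

\section{Introduction}

Natural direct and indirect effects divide the effect of an exposure into a part transmitted by intermediate variables and a remainder \citep{RG92,Pearl01}. Their usual identification requires that all common causes of the mediators and the outcome be measured \citep{VV14}. Randomizing the exposure does not secure this.

One response uses heteroscedasticity in place of an instrumental variable \citep{Rigobon03,Lewbel12,TSW21}. \citet{Fulcher19} brought this idea to mediation with one mediator, and \citet{SY23} developed its semiparametric theory. \citet{WLS22} showed that one binary exposure can serve for any number of mediators when its effects on them vary across individuals. \citet{ZLL26} use related covariance restrictions to learn causal graphs. These arguments depend on the form of the outcome model, and can lose their causal meaning when it is nonlinear \citep{KP24}. \citet{WLS22} left survival outcomes and path-specific effects as open problems.

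The standard model for survival outcomes is the Cox model. Mediation methods for it generally exclude unmeasured confounding \citep{VW11,HY17}. The closest result that allows such confounding is due to \citet{Fulcher19}. For one mediator they identify the indirect effect on the hazard difference scale, and on the hazard ratio scale if the outcome stays rare throughout follow-up. The difficulty with a common outcome is that the confounder acts as a frailty. Frail subjects leave the two arms at different speeds, so the balance created by randomization is lost among survivors. Classical identification theory for frailty models \citep{ER82} does not apply, because it takes the frailty to be independent of the regressors. Dependence can be allowed with repeated spells \citep{Honore93}, but we observe one event time per subject.

In this paper we solve the Cox problem under the heterogeneity model of \citet{WLS22}, in which individual exposure effects on the mediators are independent of the confounder. There are three main results.
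\begin{enumerate}
\item Suppose the frailty has a finite mean and the mediators have all exponential moments. Theorem~\ref{thm:main} gives a necessary and sufficient condition for identifying natural effects on the survival curve. It involves only the means and covariances of the mediators. Follow-up may be arbitrarily short, and the direct effect may vary freely over time.
\item Log-linearity can be removed under further conditions, chiefly that the unexposed mediators have compact connected support, the individual effects have a density positive at zero, and the frailty has an exponential moment (Theorem~\ref{thm:np}). If the direct hazard ratio is constant and at most one, the mediators may then affect the hazard in an arbitrary continuous, time-varying way.
\item In the ordinary Cox model with independent censoring and a rank condition, a frailty moment bound of order $1+\rho$ gives the minimax rate $n^{-\rho/(2\rho+1)}$ for the log hazard effects (Theorems~\ref{thm:upper} and~\ref{thm:lower}). An explicit estimator attains it without any smoothness of the baseline hazard.
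\end{enumerate}
The use of the earliest events, and the finite mean condition, go back to \citet{ER82}. Estimators based on early events were given for independent frailty by \citet{Honore90} and \citet{Horowitz99}, and the exponent above appears in the lower bound of \citet{Ishwaran96} for Weibull mixtures. In our setting the earliest events give the hazard ratios. The main new step is to recover the survival curves when the frailty distribution may change arbitrarily with the mediators.

Section~\ref{sec:not} sets out the model. Section~\ref{sec:id} treats identification and Section~\ref{sec:est} treats estimation. Section~\ref{sec:disc} discusses limitations.

\section{Notation and assumptions}\label{sec:not}

Let $A\in\{0,1\}$ be the exposure and $M=(M_1,\ldots,M_K)^\T$ the mediators, measured before follow-up starts. Let $T$ be the event time and $C>0$ the censoring time. We observe $n$ independent copies of $O=(Y,\Delta,A,M)$, where $Y=\min(T,C)$ and $\Delta=1(T\le C)$. This section and the next may be read within strata of measured covariates, which we omit.

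Write $M(a)$ and $T(a,m)$ for potential outcomes and put $S_{aa'}(t)=P\{T(a,M(a'))>t\}$. The natural direct and indirect effects on the survival curve are
\[
NDE(t)=S_{10}(t)-S_{00}(t),\qquad NIE(t)=S_{11}(t)-S_{10}(t).
\]
Let $U$ collect the unmeasured baseline variables. We assume the following.
\begin{itemize}
\item[A1.] $M(a)=G+aB$, where $G=G(U)$ and the random vector $B$ is independent of $U$.
\item[A2.] $A$ is independent of $U$, $B$ and the potential outcomes jointly, and $\pi=P(A=1)\in(0,1)$.
\item[A3.] $M=M(A)$ and $T=T(A,M)$.
\item[A4.] For a real function $H=H(U)$,
\[
P\{T(a,m)>t\mid U,B\}=\exp\{-\Lambda_a(t)\,e^{\theta_2^\T m+H}\},
\]
also when $m$ is replaced by a function of $(U,B)$. Each $\Lambda_a$ is finite, continuous and strictly increasing, with $\Lambda_a(0)=0$.
\item[A5.] $C\perp T\mid A,M$, and $P(C\ge\tau\mid A,M)>0$ almost surely for some $\tau>0$.
\item[A6.] $E(e^{s^\T M})<\infty$ for all $s\in\mathbb R^K$, and the frailty $Z=\exp(\theta_2^\T G+H)$ has a finite mean.
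\end{itemize}
Assumption (A1) is the structural model by which \citet[Section~3]{WLS22} motivate heteroscedasticity. It is stronger than their conditional mean restriction. Assumption (A4) places the terms $\theta_2^\T m+H$ of their outcome model in a Cox model stratified by exposure. No parametric form is imposed on the law of $B$ or on the joint law of $(G,H)$. Proportional odds models are included, since $e^H$ may contain an independent exponential factor.

A constant can be moved from $e^H$ to both $\Lambda_a$, so we normalize $E(Z)=1$. Put $R=\exp(\theta_2^\T B)$. Then
\begin{align}
S_{aa'}(t)&=E\exp\{-\Lambda_a(t)ZR^{a'}\},\label{eq:S}\\
E\{\phi(M)1(T>t)\mid A=a\}&=E\big[\phi(G+aB)\exp\{-\Lambda_a(t)ZR^a\}\big]\label{eq:obs}
\end{align}
for integrable $\phi$. The \emph{ordinary Cox model} is the case $\Lambda_1=e^{\theta_1}\Lambda_0$. There, exposure changes an individual's log hazard by $\theta_1$ directly and by $\theta_2^\T B$ through the mediators. With $\beta=E(B)$, we call the averages $\theta_1$ and $\beta^\T\theta_2$ the \emph{log hazard effects}.

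A \emph{structure} consists of $\theta_2,\Lambda_0,\Lambda_1$ and the laws of $(G,H)$ and $B$. By (A5), the law of $O$ determines that of $(A,M,T\wedge\tau)$. Call two structures \emph{equivalent} if they give the same law of $(A,M,T\wedge\tau)$. A quantity is \emph{identified} if it takes the same value at every structure in the model that is equivalent to the true one.

\section{Identification}\label{sec:id}

\subsection{Hazard ratios}

The law of $G$ is that of $M$ given $A=0$. The law of $B$ is identified through its cumulant generating function
\begin{equation}\label{eq:kappa}
\kappa(s)=\log E(e^{s^\T M}\mid A=1)-\log E(e^{s^\T M}\mid A=0).
\end{equation}
In particular,
\[
\beta=E(M\mid A=1)-E(M\mid A=0),\qquad \Sigma:=\Var(B)=\Var(M\mid A=1)-\Var(M\mid A=0).
\]
The rank condition of \citet{WLS22} says here that $\Sigma$ is nonsingular. We will also use the weaker condition that $\beta$ lies in the column space $\col(\Sigma)$.

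Since $0\le(1-e^{-xz})/x\le z$, dominated convergence in \eqref{eq:obs} gives
\begin{equation}\label{eq:early}
\lim_{t\downarrow0}\frac{E\{e^{is^\T M}1(T\le t)\mid A=a\}}{\Lambda_a(t)}
=E(Ze^{is^\T G})\,\{E(Re^{is^\T B})\}^a .
\end{equation}
Thus among the earliest cases $G$ has the same law in both arms, while $B$ is exponentially tilted by $\theta_2$.

\begin{lemma}\label{lem:hr}
Assume (A1)--(A6). If $\Sigma$ is nonsingular, then $\theta_2$ is identified. If $\beta\in\col(\Sigma)$, then the coefficient $\tilde\theta_2$ of any equivalent structure satisfies $\tilde\theta_2^\T B=\theta_2^\T B$ almost surely, and the log hazard effects are identified in the ordinary Cox model.
\end{lemma}

\begin{proof}
The functions $\chi_a(s)=\lim_{t\downarrow0}E(e^{is^\T M}\mid T\le t,A=a)$ are identified. By \eqref{eq:early}, $\chi_1(s)/\chi_0(s)=E(Re^{is^\T B})/E(R)$ for $s$ near zero. The gradient at zero is $i\nabla\kappa(\theta_2)$. Hence $\nabla\kappa(\tilde\theta_2)=\nabla\kappa(\theta_2)$, and $v=\tilde\theta_2-\theta_2$ satisfies
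\[
\int_0^1v^\T\nabla^2\kappa(\theta_2+uv)\,v\,du=0 .
\]
The integrand is the variance of $v^\T B$ under an exponential tilt. So $v^\T B$ is constant, that is, $\Sigma v=0$. If $\Sigma$ is nonsingular, then $v=0$. If $\beta\in\col(\Sigma)$, the constant is $v^\T\beta=0$. In that case $\beta^\T\theta_2=E(\log R)$ and $E(R)$ are identified. So is $\theta_1$, because $P(T\le t\mid A=1)/P(T\le t\mid A=0)\to e^{\theta_1}E(R)$.
\end{proof}

\subsection{Survival curves}

Hazard ratios do not determine the curves \eqref{eq:S}. We must also separate the baseline hazards from the frailty. The usual method compares survival at different regressor values, which are assumed to share one frailty law. Under confounding they do not.

We instead reweight both arms by $e^{-k\theta_2^\T M}$. This preserves the independence of $B$ and $U$, and as $k\to\infty$ it pushes $R$ to the bottom of its support. It also changes the frailty law in a way that we cannot control. The next lemma shows that convexity of the resulting Laplace transforms is all that is needed.

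\begin{lemma}\label{lem:rigid}
Let $R>0$ have finite moments of all integer orders, positive and negative. Let $c>0$ and let $u:(0,\infty)\to(0,\infty)$ be increasing. Suppose that for each integer $k\ge1$ there is a bounded, differentiable, convex, strictly decreasing function $\phi_k$ on $(0,\infty)$ with
\[
E\big[R^{-k}\{\phi_k(cR)-\phi_k(u(R))\}\big]=0 .
\]
If $r^*>0$ and $u(R)\ge cR$ almost surely on $\{R\le r^*\}$, then $u(R)=cR$ almost surely on $\{R<r^*\}$.
\end{lemma}

\begin{proof}
The function $\ell=-\phi_k'$ is positive and nonincreasing. Put $\ell^*=\ell(u(r^*))$. By convexity,
\[
\phi_k(cR)-\phi_k(u(R))\ge \ell(u(R))\{u(R)-cR\}.
\]
The right side is at least $\ell^*\{u(R)-cR\}$ on $\{R\le r^*\}$ and at least $-\ell^*cR$ on $\{R>r^*\}$. Multiply by $(r^*/R)^k/\ell^*$ and take expectations to get
\[
E\big[(r^*/R)^k\{u(R)-cR\}1(R\le r^*)\big]\le cE(R).
\]
This inequality no longer involves $\phi_k$. Let $k\to\infty$ and apply monotone convergence.
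\end{proof}

\begin{theorem}\label{thm:main}
Assume (A1)--(A6).
\begin{itemize}
\item[(a)] If $\beta\in\col(\Sigma)$, then all four curves $S_{aa'}$ are identified on $[0,\tau]$, and hence so are $NDE(t)$ and $NIE(t)$. If also $\Sigma\theta_2\ne0$, then the joint law of $(G,Z)$ and the restrictions of $\Lambda_0,\Lambda_1$ to $[0,\tau]$ are identified.
\item[(b)] If $\beta\notin\col(\Sigma)$, then for each $t>0$ every value of $S_{10}(t)$ in $(0,1)$ is compatible with the law of $(A,M,T)$. Neither natural effect is identified, even without censoring.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Mark an equivalent structure by tildes. The laws of $G$ and $B$ agree in the two structures, and $\tilde R=R$ by Lemma~\ref{lem:hr}. If $\Sigma\theta_2=0$, then $\theta_2^\T B=\theta_2^\T\beta=0$ almost surely. So $S_{aa'}=S_{aa}$ in both structures, and $S_{aa}$ is observed. Assume from now on that $\Sigma\theta_2\neq0$, so that $R$ is nondegenerate.

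\emph{Step 1: a functional equation.} The function $\mathcal L_a(x)=E\exp(-xZR^a)$ is an analytic bijection of $(0,\infty)$ onto $(0,1)$ with negative derivative. Hence $\psi_a=\tilde{\mathcal L}_a^{-1}\circ\mathcal L_a$ is an increasing analytic bijection of $(0,\infty)$. Equivalence gives $\tilde\Lambda_a=\psi_a\circ\Lambda_a$ on $(0,\tau]$. Both $1-\mathcal L_a(x)$ and $1-\tilde{\mathcal L}_a(x)$ are asymptotic to $xE(R^a)$ at zero, so
\begin{equation}\label{eq:slope}
\psi_a(x)/x\to1\qquad(x\downarrow0).
\end{equation}
Define
\[
\Phi_k(x)=E\exp(-k\theta_2^\T G-xZ),\qquad \tilde\Phi_k(x)=E\exp(-k\theta_2^\T G-x\tilde Z).
\]
These are bounded by (A6), and they are convex and strictly decreasing. Taking $\phi(m)=e^{-k\theta_2^\T m}$ in \eqref{eq:obs} for both structures gives, for small $x>0$,
\[
\Phi_k(x)=\tilde\Phi_k(\psi_0(x)),\qquad
E\{R^{-k}\Phi_k(xR)\}=E\{R^{-k}\tilde\Phi_k(\psi_1(x)R)\}.
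\]
Each side is the Laplace transform of a finite measure, evaluated at $x$ or at $\psi_a(x)$. By analyticity both identities hold for all $x>0$. Combining them,
\begin{equation}\label{eq:fe}
E\big[R^{-k}\{\tilde\Phi_k(\psi_1(x)R)-\tilde\Phi_k(\psi_0(xR))\}\big]=0\qquad(x>0,\ k\ge1).
\end{equation}

\emph{Step 2: a sign property.} Fix $x>0$ and put $\delta_x(r)=\psi_0(xr)-\psi_1(x)r$. Equation \eqref{eq:fe} satisfies the hypothesis of Lemma~\ref{lem:rigid} with $\phi_k=\tilde\Phi_k$, $c=\psi_1(x)$ and $u(r)=\psi_0(xr)$. Since $\tilde\Phi_k=\Phi_k\circ\psi_0^{-1}$, it also does so with $\phi_k=\Phi_k$, $c=x$ and $u(r)=\psi_0^{-1}(\psi_1(x)r)$. The difference $u(r)-cr$ has the sign of $\delta_x(r)$ in the first case and the opposite sign in the second. Therefore:
\begin{itemize}
\item[$(*)$] If $\delta_x(R)$ is almost surely nonnegative on $\{R\le r^*\}$, or almost surely nonpositive there, then it vanishes almost surely on $\{R<r^*\}$.
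\end{itemize}

\emph{Step 3: both $\psi_a$ are the identity.} Suppose first that the essential infimum of $R$ is zero. By \eqref{eq:slope}, $\delta_x(r)/r\to x-\psi_1(x)$ as $r\downarrow0$. A nonzero limit contradicts $(*)$ for small $r^*$. Thus $\psi_1(x)=x$ for all $x$, so $ZR$ and $\tilde ZR$ have the same law. The characteristic function of $\log R$ is entire, so its zeros are isolated and it can be cancelled. Hence $Z$ and $\tilde Z$ have the same law, and $\psi_0$ is the identity too.

Suppose next that the essential infimum of $R$ is positive. We claim that $\delta_x(R)=0$ almost surely. If not, let $r_1>0$ be the essential infimum of $R$ on the event $\{\delta_x(R)\ne0\}$. Because $\delta_x$ is analytic at $r_1$, it does not change sign on some interval $[r_1,r^*]$ with $r^*>r_1$. Also $\delta_x(R)=0$ almost surely on $\{R<r_1\}$. By $(*)$, $\delta_x(R)=0$ almost surely on $\{R<r^*\}$, which contradicts the choice of $r_1$.

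By continuity, $\delta_x$ therefore vanishes on the support of $R$ for every $x$. Choose two support points $r<r'$ and put $g(y)=\psi_0(y)/y$. Then $g(xr)=\psi_1(x)/x=g(xr')$ for all $x$. Iterating and using \eqref{eq:slope}, we get $g(y)=g(y(r/r')^j)\to1$. So both $\psi_a$ are again the identity.

It follows that $\tilde\Lambda_a=\Lambda_a$ on $[0,\tau]$. By \eqref{eq:obs}, $E\{\phi(G)e^{-xZ}\}=E\{\phi(G)e^{-x\tilde Z}\}$ for bounded $\phi$ and all $x$ in an interval. This determines the law of $(G,Z)$, and \eqref{eq:S} then gives the curves.

(b) Choose $v$ with $\Sigma v=0$ and $v^\T\beta=1$, so that $v^\T B=1$ almost surely. For $c\in\mathbb R$ put
\[
\tilde\theta_2=\theta_2+cv,\qquad \tilde H=H-cv^\T G,\qquad \tilde\Lambda_a=e^{-ca}\Lambda_a .
\]
Then $\tilde Z=Z$ and $\tilde R=e^cR$. The assumptions still hold and \eqref{eq:obs} is unchanged for all $t$. But $\tilde S_{10}(t)=E\exp\{-e^{-c}\Lambda_1(t)Z\}$ ranges over $(0,1)$ as $c$ varies.
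\end{proof}

For hazard ratios, the finite mean in (A6) cannot simply be omitted, just as with independent frailty \citep{Hougaard86,Ridder90}. Let $Q$ be an independent positive stable variable with Laplace transform $\exp(-x^\alpha)$, where $0<\alpha<1$. Replacing $(\theta_2,\Lambda_a,e^H)$ by $(\theta_2/\alpha,\Lambda_a^{1/\alpha},Qe^{H/\alpha})$ leaves the observed law unchanged.

\subsection{Path-specific effects}

Suppose the mediators have a known causal order and obey the structural equations
\begin{equation}\label{eq:sem}
M_j=\sum_{i<j}\gamma_{ji}M_i+\varepsilon_jA+G_j^\circ(U),\qquad j=1,\ldots,K,
\end{equation}
where $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_K)^\T$ is independent of $U$ and has uncorrelated, nondegenerate components. There are $2^K$ directed paths from $A$ to $T$. Without functional restrictions, many path-specific effects are unidentified even in the absence of confounding \citep{ASP05}.

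\begin{corollary}
Assume \eqref{eq:sem} and (A2)--(A6). For every assignment of exposure levels to the $2^K$ paths, the corresponding counterfactual survival curve is identified on $[0,\tau]$.
\end{corollary}

\begin{proof}
Let $\Gamma=(\gamma_{ji})$, a strictly lower triangular matrix. Assumption (A1) holds with $B=(I-\Gamma)^{-1}\varepsilon$, and $\Sigma=(I-\Gamma)^{-1}\Var(\varepsilon)(I-\Gamma)^{-\T}$ is nonsingular. This covariance identity is familiar from linear models \citep{backshift,ZLL26}. Uniqueness of the triangular factorization identifies $\Gamma$, and hence the law of $\varepsilon$. Lemma~\ref{lem:hr} identifies $\theta_2$.

The path $p:A\to M_{j_1}\to\cdots\to M_{j_l}\to T$ contributes $\eta_p=\varepsilon_{j_1}\gamma_{j_2j_1}\cdots\gamma_{j_lj_{l-1}}\theta_{2,j_l}$ to the log hazard. With level $a_p$ on each such path and level $a$ on the direct path, the curve is
\[
E\exp\Big\{-\Lambda_a(t)Z\exp\Big(\sum_pa_p\eta_p\Big)\Big\}.
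\]
It equals $S_{aa}(t)$ if $\theta_2=0$. Otherwise Theorem~\ref{thm:main}(a) identifies $\Lambda_a$ and the law of $Z$.
\end{proof}

\subsection{Nonparametric mediator effects}

We now remove log-linearity. Replace (A4) and (A6) by the following.
\begin{itemize}
\item[A4$'$.] In the sense of (A4), $P\{T(a,m)>t\mid U,B\}=\exp\{-\Lambda_a(t,m)V\}$, where $V=V(U)$ and $E(V)=1$. Each $\Lambda_a$ is jointly continuous, strictly increasing in $t$, and zero at $t=0$.
\item[A6$'$.] The support $\mathcal G$ of $G$ is compact and connected. The vector $B$ has a continuous density $q$ with $q(0)>0$. The law of $V$ given $G=g$ is carried by $(0,\infty)$ and is weakly continuous in $g\in\mathcal G$. For some $\epsilon>0$, $\sup_gE(e^{\epsilon V}\mid G=g)<\infty$.
\end{itemize}
The density of $M(1)$ is $E\,q(m-G)$. It is positive on an open set $\mathcal M$ that contains $\mathcal G$.

\begin{theorem}\label{thm:np}
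Assume (A1)--(A3), (A4$'$), (A5) and (A6$'$).
\begin{itemize}
\item[(a)] In the model $\Lambda_a(t,m)=\Lambda_a(t)e^{f(m)}$, with $f,\Lambda_0,\Lambda_1$ unknown, $f$ is identified on $\mathcal M$ up to a constant. All four curves $S_{aa'}$ are identified on $[0,\tau]$.
\item[(b)] In the model $\Lambda_a(t,m)=e^{\theta_1a}\Lambda(t,m)$, with $\theta_1,\Lambda$ unknown, $\theta_1$ is identified. All four curves are identified on $[0,\tau]$ if $\theta_1\le0$. They are also identified for all $\theta_1>0$ outside a countable set that depends only on the law of $(G,V,B)$.
\end{itemize}
\end{theorem}

\begin{proof}
The characteristic function of $G$ is analytic, hence nonzero on a dense set. So $q$ is identified. For $w\in C(\mathcal G)$ and $m\in\mathcal M$ define the average
\[
\mathcal Tw(m)=\frac{E\{q(m-G)Vw(G)\}}{E\{q(m-G)V\}},
\]
and write $\mathcal T^0w=w$ and $\mathcal T^1w=\mathcal Tw$. We use an elementary fact of Perron--Frobenius type.
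\begin{itemize}
\item[$(**)$] If $w>0$ and $\mathcal Tw=\lambda w$ on $\mathcal G$, then $\lambda=1$ and $w$ is constant on $\mathcal G$.
\end{itemize}
Indeed, evaluation at a maximizer of $w$ gives $\lambda\le1$, and at a minimizer gives $\lambda\ge1$. As $q>0$ near zero, the set of maximizers is then open in $\mathcal G$. It is also closed, so it is all of $\mathcal G$.

Take an equivalent structure and write $\mu_j(g)=E(V^j\mid G=g)$. These moments are continuous by (A6$'$). By continuity, the equality
\begin{equation}\label{eq:cond}
E\{e^{-\Lambda_a(t,m)V}\mid M(a)=m\}=E\{e^{-\tilde\Lambda_a(t,m)\tilde V}\mid M(a)=m\},\qquad t\le\tau,
\end{equation}
holds for all $m\in\mathcal G$ when $a=0$, and for all $m\in\mathcal M$ when $a=1$.

\emph{First order.} Let $w=\tilde\mu_1/\mu_1$. Letting $t\downarrow0$ in \eqref{eq:cond} gives $\Lambda_a(t,m)/\tilde\Lambda_a(t,m)\to\mathcal T^aw(m)$. In either model, the ratio of this limit for $a=1$ to that for $a=0$ does not depend on $m$. By $(**)$ and the normalization, $w=1$. Hence $\tilde f-f$ is constant on $\mathcal M$ in (a), and $\tilde\theta_1=\theta_1$ in (b).

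\emph{Higher orders.} If $\tilde\mu_j=\mu_j$ for all $j$, the laws of $(G,V)$ and $(G,\tilde V)$ agree by the exponential moment bound. Then \eqref{eq:cond} gives $\tilde\Lambda_0=\Lambda_0$ on $[0,\tau]\times\mathcal G$ and $\tilde\Lambda_1=\Lambda_1$ on $[0,\tau]\times\mathcal M$. In either model $\Lambda_0/\Lambda_1$ is free of $m$, so the first equality extends to $\mathcal M$. The curves therefore agree.

Otherwise let $j\ge2$ be the least index for which $c=(\tilde\mu_j-\mu_j)/\mu_1$ is not identically zero. Taylor expansion of \eqref{eq:cond} gives, for each $m$,
\begin{equation}\label{eq:taylor}
\frac{\tilde\Lambda_a(t,m)}{\Lambda_a(t,m)}-1=\frac{(-1)^j}{j!}\,\Lambda_a(t,m)^{j-1}\{\mathcal T^ac(m)+o(1)\}\qquad(t\downarrow0).
\end{equation}

In (a) the left side is free of $m$. So $e^{(j-1)f}c$ equals a constant $c_0\neq0$ on $\mathcal G$, and $e^{(j-1)f}\mathcal Tc$ equals a constant $c_1$ on $\mathcal M$. The positive function $h=e^{-(j-1)f}$ thus satisfies $\mathcal Th=(c_1/c_0)h$ on $\mathcal M$. By $(**)$ it is constant on $\mathcal G$, and hence on $\mathcal M$. So $f$ and $\tilde f$ are constant there, and $S_{aa'}=S_{aa}$ in both structures.

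In (b) the left side of \eqref{eq:taylor} is free of $a$, so $c=e^{(j-1)\theta_1}\mathcal Tc$ on $\mathcal G$. This is impossible for $\theta_1<0$, because $\mathcal T$ has norm one on $C(\mathcal G)$. For $\theta_1=0$ we have $S_{aa'}=S_{a'a'}$ in both structures. For $\theta_1>0$ it makes $e^{-(j-1)\theta_1}$ an eigenvalue of $\mathcal T$. This operator has a continuous kernel, so it is compact and has at most countably many eigenvalues. It depends only on the law of $(G,V,B)$.
\end{proof}

\section{Two-step estimation from the earliest events}\label{sec:est}

We return to (A1)--(A6), without measured covariates. For $\rho>0$ and $L\ge2$, let $\mathcal P(\rho,L)$ be the class of structures and censoring laws that also satisfy the following, with $\theta=(\theta_1,\theta_2^\T)^\T$.
\begin{itemize}
\item[A7.] $\Lambda_1=e^{\theta_1}\Lambda_0$, and $C$ is independent of $(A,M,T)$.
\item[A8.] Each of $\pi$, $1-\pi$, $P(T\le\tau)$, $P(Y\ge\tau)$ and the least eigenvalue of $\Sigma$ is at least $1/L$. Also $|\theta|\le L$ and $E\exp\{(|G|^2+|B|^2)/L\}\le L$.
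\item[A9.] $E\{(1+|G|)Z^{1+\rho}\}\le L$.
\end{itemize}
Put $W=Z(e^{\theta_1}R)^A$ and $\xi=(A,AM^\T,(1-A)M^\T)^\T$. The mean of $\xi$ among the earliest cases is
\[
b=(p,b_1^\T,b_0^\T)^\T=E(\xi W)/E(W).
\]
Because $A$, $B$ and $U$ are independent, we have the $K+1$ moment equations
\begin{equation}\label{eq:mom}
\nabla\kappa(\theta_2)=d:=\frac{b_1}{p}-\frac{b_0}{1-p},\qquad
\theta_1=\logit p-\logit\pi-\kappa(\theta_2).
\end{equation}
For normal $B$, the first reads $\theta_2=\Sigma^{-1}(d-\beta)$.

\subsection{First step}

Compute the sample versions $\hat\pi$ and $\hat\beta$. Obtain $\hat\kappa$ from \eqref{eq:kappa} by using within-arm averages. This step does not use the outcomes.

\subsection{Second step}

Order the observed events in time. Let $\xi_{(j)}$ belong to the $j$th case, and let $n_j$ be the number at risk at that event. For an integer $k\ge1$ put
\[
h_j=\min(1,k/n_j),\qquad w_j(k)=h_j\prod_{i<j}(1-h_i),\qquad \hat b(k)=\sum_jw_j(k)\xi_{(j)} .
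\]
These are Kaplan--Meier weights with the hazard multiplied by $k$. Thus $\hat b(k)$ estimates the mean of $\xi$ for the first of $k$ subjects to fail. We extrapolate to $k=\infty$. Let $J=\lceil\rho\rceil$, let $c_1,\ldots,c_J$ solve the Vandermonde system
\[
\sum_{l=1}^Jc_l\,l^{-j}=1(j=0),\qquad j=0,\ldots,J-1,
\]
and put $\hat b=\sum_lc_l\hat b(lk)$. For $J=2$, this is $2\hat b(2k)-\hat b(k)$.

Compute $\hat p$ and $\hat d$ from $\hat b$. Let $\hat\theta_2$ minimize $|\nabla\hat\kappa(s)-\hat d|$ over $|s|\le L+1$, and put
\[
\hat\theta_1=\logit\hat p-\logit\hat\pi-\hat\kappa(\hat\theta_2).
\]
Set $\hat\theta=0$ if any of these is undefined.

\subsection{Inference}

Let $D$ be the derivative of the map $b\mapsto\theta$ defined by \eqref{eq:mom}, with $\kappa$ and $\pi$ held fixed. Put
\[
\Omega=\frac{E\{W(\xi-b)(\xi-b)^\T\}}{E(W)},\qquad \omega=\sum_{l,l'=1}^Jc_lc_{l'}\frac{ll'}{l+l'} .
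\]

\begin{theorem}\label{thm:upper}
\begin{itemize}
\item[(a)] Let $k=\lceil n^{1/(2\rho+1)}\rceil$. Uniformly over $\mathcal P(\rho,L)$,
\[
|\hat\theta-\theta|+|\hat\beta^\T\hat\theta_2-\beta^\T\theta_2|=O_p(n^{-\rho/(2\rho+1)}).
\]
\item[(b)] Let $k/n\to0$ and $k^{2\rho+1}/n\to\infty$. At each fixed member of $\mathcal P(\rho,L)$,
\[
\sqrt{n/k}\,(\hat\theta-\theta)\to N(0,\omega D\Omega D^\T)\quad\text{in distribution},
\]
and $\hat\beta^\T\hat\theta_2-\beta^\T\theta_2=\beta^\T(\hat\theta_2-\theta_2)+o_p(\sqrt{k/n})$. The covariance is consistently estimated by substitution, with $\hat\Omega=\sum_jw_j(k)(\xi_{(j)}-\hat b)(\xi_{(j)}-\hat b)^\T$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants depend only on $(K,\rho,L)$. In both parts $k=o(n)$, and eventually $k\ge n^{1/(2\rho+1)}$.

\emph{Step 1: bias.} Let $\mathcal A(t)=-\log P(T>t)$, and define $\mu$ by $\mu(\mathcal A(t))=E(\xi\mid T=t)$. With $x=\Lambda_0(t)$,
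\[
\mathcal A(t)=y(x):=-\log E(e^{-xW}),\qquad \mu(y(x))=\frac{E(\xi We^{-xW})}{E(We^{-xW})}.
\]
Let $\mathcal C^\rho$ denote the functions with $J-1$ bounded derivatives, the last of which is H\"older of order $\rho-J+1$. By (A8), (A9) and independence, $E\{(1+|\xi|)W^{1+\rho}\}$ is bounded. Also $|e^{-xW}-e^{-x'W}|\le(|x-x'|W)^\gamma$ for $0<\gamma\le1$. So $E(e^{-xW})$, $E(We^{-xW})$ and $E(\xi We^{-xW})$ have bounded $\mathcal C^\rho$ norms.

Since $E(W)\ge1/L$, the first two are bounded away from zero on a fixed interval $[0,x_0]$. There $y'$ is in $\mathcal C^\rho$ and is bounded away from zero. Hence $\mu$ has bounded $\mathcal C^\rho$ norm on a fixed interval $[0,y_0]$, whatever $\Lambda_0$ may be. Take $y_0\le1/L$, so that the time $t_0$ with $\mathcal A(t_0)=y_0$ is at most $\tau$. By H\"older's inequality, $E(|\xi|^4\mid T=t)$ is bounded for $t\le t_0$. Taylor's theorem gives
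\begin{equation}\label{eq:bias}
b(k):=\int_0^{y_0}\mu(y)ke^{-ky}\,dy=b+\sum_{j=1}^{J-1}\mu^{(j)}(0)k^{-j}+O(k^{-\rho}).
\end{equation}
Therefore $\sum_lc_lb(lk)=b+O(k^{-\rho})$.

\emph{Step 2: variance.} Use the filtration that records events and censorings as they occur, and reveals $\xi_i$ only when subject $i$ fails. Let $n(t)$ be the number at risk. By (A7), the marked point process $N(dt,d\xi)$ of observed events has compensator $n(t)\,d\mathcal A(t)\,P(d\xi\mid T=t)$. Let $\bar N$ be the compensated process.

Let $\sigma$ be the smaller of $t_0$ and the last time at which $n(t)\ge n/(2L)$. This is a stopping time, and $P(\sigma=t_0)\to1$ uniformly by (A8). For large $n$ we have $Jk\le n(t)$ on $[0,\sigma]$. Let $\Pi_k(t)$ be the product of the factors $1-h_j$ over events up to time $t$. Then $\Pi_ke^{k\mathcal A}$, stopped at $\sigma$, is a nonnegative martingale with mean one. Consequently
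\begin{equation}\label{eq:exp}
E\{\Pi_k(t-)1(t\le\sigma)\}\le e^{-k\mathcal A(t)} .
\end{equation}
The function
\[
v_k(t)=\int_{\mathcal A(t)}^{y_0}\mu(y)ke^{-k\{y-\mathcal A(t)\}}dy
\]
is bounded. It satisfies $v_k(0)=b(k)$, $v_k(t_0)=0$ and $dv_k=k\{v_k-\mu(\mathcal A)\}d\mathcal A$. The product rule for $\Pi_kv_k$ yields
\[
\sum_{\text{events up to }\sigma}w_j(k)\xi_{(j)}+\Pi_k(\sigma)v_k(\sigma)-b(k)
=X_k:=\int_0^\sigma\!\!\int\frac{k\Pi_k(t-)}{n(t)}\{\xi-v_k(t)\}\,\bar N(dt,d\xi).
\]
Since $\Pi_k^2\le\Pi_k$, the martingale isometry and \eqref{eq:exp} give
\[
E|X_k|^2\le\text{const}\cdot\frac{k^2}{n}\int_0^\infty e^{-ky}dy=O(k/n).
\]
On $\{\sigma=t_0\}$, events after $t_0$ contribute at most $\Pi_k(t_0)\max_i|\xi_i|=O_p(ne^{-ky_0})$ to $\hat b(k)$. Applying this to $k,\ldots,Jk$ and using \eqref{eq:bias},
\begin{equation}\label{eq:exp2}
\hat b-b=\sum_lc_lX_{lk}+O_p(k^{-\rho})=O_p(\sqrt{k/n}+k^{-\rho})
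\end{equation}
uniformly.

\emph{Step 3: inversion.} On the ball $|s|\le L+1$, the functions $e^{s^\T M}$ and $Me^{s^\T M}$ are Lipschitz in $s$. Their envelopes and Lipschitz constants have bounded second moments. Hence $\hat\kappa-\kappa$ and its gradient are uniformly $O_p(n^{-1/2})$ on this ball \citep[Example~19.7 and Corollary~19.35]{vdV98}.

Let $B'$ be an independent copy of $B$, let $|e|=1$, and put $\zeta=e^\T(B-B')$. By the Cauchy--Schwarz inequality,
\[
2e^{2\kappa(s)}\,e^\T\nabla^2\kappa(s)e=E\{\zeta^2e^{s^\T(B+B')}\}\ge\frac{(E\zeta^2)^2}{E\{\zeta^2e^{-s^\T(B+B')}\}} .
\]
So $\nabla^2\kappa$ is uniformly positive definite on the ball. The definition of $\hat\theta_2$ gives
\[
|\nabla\kappa(\hat\theta_2)-\nabla\kappa(\theta_2)|\le2|\hat d-d|+2\sup_{|s|\le L+1}|\nabla\hat\kappa(s)-\nabla\kappa(s)| .
\]
Since $p$ is bounded away from $0$ and $1$, part (a) follows from \eqref{eq:exp2}. Comparing $\hat\theta_2$ in the same way with $(\nabla\kappa)^{-1}(\hat d)$ gives
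\[
\hat\theta-\theta=D(\hat b-b)+O_p(|\hat b-b|^2+n^{-1/2}).
\]

\emph{Step 4: normality.} Under (b), $k^{-\rho}=o(\sqrt{k/n})$. In the variable $u=k\mathcal A(t)$, the predictable covariation of $\sqrt{n/k}\,X_{lk}$ and $\sqrt{n/k}\,X_{l'k}$ is
\[
ll'\int_0^{k\mathcal A(\sigma)}\Pi_{lk}(t-)\Pi_{l'k}(t-)\frac{n}{n(t)}
E\big[\{\xi-v_{lk}(t)\}\{\xi-v_{l'k}(t)\}^\T\mid T=t\big]\,du .
\]
For fixed $u$ we have $t\to0$. So $n(t)/n\to1$ in probability, and the conditional expectation tends to $\Omega$. The stopped martingale $\Pi_{lk}e^{lk\mathcal A}$ has variance $O(k/n)$ at this $t$, so $\Pi_{lk}(t-)\to e^{-lu}$ in probability. The integrand is bounded, and by \eqref{eq:exp} its expected norm is at most a constant times $e^{-u}$. The covariation therefore tends to $ll'\Omega/(l+l')$ in probability.

By \eqref{eq:exp} again, the expected sum of the cubed jump sizes of these scaled martingales is $O(\sqrt{k/n})$. This implies the Lindeberg condition. The martingale central limit theorem \citep[Theorem~II.5.1]{ABGK93} gives $\sqrt{n/k}\,(\hat b-b)\to N(0,\omega\Omega)$, and Step~3 transfers this to $\hat\theta$. The expansion of $\hat\beta^\T\hat\theta_2$ follows from $\hat\beta-\beta=O_p(n^{-1/2})$. Finally, Step~2 applies with $(1,\xi,\xi\xi^\T)$ in place of $\xi$. Its conditional mean given $T=t$ is continuous at zero, so $\hat\Omega\to\Omega$ in probability.
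\end{proof}

If $(G,H)$ is normal, then $Z$ has all moments and $\rho$ may be taken arbitrarily large. The rate is then arbitrarily close to $n^{-1/2}$.

\subsection{Optimality}

The next bound adapts the scale perturbation behind the result of \citet{Ishwaran96}. It uses the tempered stable frailties of \citet{Hougaard86}.

\begin{theorem}\label{thm:lower}
Let $\vartheta$ be either $\theta_1$ or $\beta^\T\theta_2$. For every $K\ge1$ and $\rho>0$, and all sufficiently large $L$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{\mathcal P(\rho,L)}P\Big\{|\hat\vartheta-\vartheta|\ge\tfrac14n^{-\rho/(2\rho+1)}\Big\}>0 .
\]
This remains true on the subclass in which $H$ is independent of $(A,M)$.
\end{theorem}

\begin{proof}
Scale time so that $\tau=1$, and take $C=1$ and $\pi=1/2$. Let all coordinates of $G$ and $B$ be independent and uniform on $[0,1]$. Put $\eta=A+\sum_jM_j$. In the first structure every coordinate of $\theta$ is $1$, $H=0$ and $\Lambda_0(t)=t$. Then $Te^\eta$ has hazard $1$ given $(A,M)$.

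Put $\epsilon=n^{-\rho/(2\rho+1)}$, $\alpha=1-\epsilon$ and $h=\epsilon^{1/\rho}$. Note that $h^\epsilon\to1$. In the second structure every coordinate of $\theta$ is $1/\alpha$ and $\Lambda_0(t)=t^{1/\alpha}$. We take $e^H=Q$ independent of $(A,G,B)$, with
\[
-\log E(e^{-xQ})=(x+h)^\alpha-h^\alpha .
\]
The variable $Q$ is positive and infinitely divisible, with L\'evy measure $\nu(dz)=\alpha z^{-1-\alpha}e^{-hz}dz/\Gamma(\epsilon)$. Here $\Gamma$ is the gamma function. We have
\[
E(Q)=\alpha h^{-\epsilon}\to1,\qquad
\int z^{1+\rho}\nu(dz)=\frac{\alpha\Gamma(\rho+\epsilon)}{\Gamma(\epsilon)}h^{-\rho-\epsilon}\to\Gamma(\rho).
\]
The size-bias identity for infinitely divisible laws and Jensen's inequality give
\[
E(Q^{1+\rho})=\int zE(Q+z)^\rho\,\nu(dz)\le2^\rho\Big[E(Q)\{E(Q^{1+\rho})\}^{\rho/(1+\rho)}+\int z^{1+\rho}\nu(dz)\Big].
\]
The left side is finite, so it is bounded in $n$.

In the second structure $Te^\eta$ has conditional cumulative hazard $(x^{1/\alpha}+h)^\alpha-h^\alpha$. Its hazard is $r(x)=(1+hx^{-1/\alpha})^{-\epsilon}\le1$. Censoring cannot increase the Kullback--Leibler divergence. For one observation, the divergence of the first law from the second is thus at most
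\[
\int_0^\infty e^{-x}(r-1-\log r)\,dx\le\frac12\int_0^\infty(\log r)^2dx
=\frac{\epsilon^2h^\alpha}{2}\int_0^\infty\log^2(1+u^{-1/\alpha})\,du=O(1/n).
\]
After normalizing $E(Z)=1$, both structures therefore lie in $\mathcal P(\rho,L)$ for large $L$ and $n$. Their values of $\theta_1$ differ by at least $\epsilon$, and their values of $\beta^\T\theta_2$ by at least $K\epsilon/2$. Any test between two laws with divergence $\mathrm{KL}$ has maximal error at least $e^{-\mathrm{KL}}/4$ \citep[Theorem~2.2]{Tsybakov09}. The divergence for $n$ observations is bounded, which proves the claim.
\end{proof}

Thus, once an unknown frailty is admitted, allowing it to confound the mediators does not worsen the minimax rate.

\subsection{Estimating the survival curves}

Theorem~\ref{thm:main} also gives a consistent minimum distance estimator of the curves. Consider triples $\varphi$ consisting of $\theta_2$, the law of $(G,\log Z)$ and the law of $B$. Let $\mathcal K$ be the set of triples that satisfy $E(Z)=1$, $E|\log Z|\le L$, (A9), and the bounds in (A8) on $\theta_2$, $\Sigma$, $G$ and $B$.

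Let $\hat S_a$ be the Kaplan--Meier estimator in arm $a$, and let $\hat\chi_a(t,s)$ be the average of $e^{is^\T M}$ over that arm's risk set at time $t$. Put $\hat\Lambda^\varphi_a=(\mathcal L_a^\varphi)^{-1}\circ\hat S_a$, where $\mathcal L_a^\varphi(x)=E_\varphi\exp(-xZR^a)$. Let $\hat\varphi$ minimize
\[
\sum_{a=0}^1\int\sup_{t\le\tau}\Big|\hat S_a(t)\hat\chi_a(t,s)-E_\varphi\exp\{is^\T(G+aB)-\hat\Lambda_a^\varphi(t)ZR^a\}\Big|\,e^{-|s|^2}ds
\]
over $\mathcal K$. Define $\hat S_{aa'}$ by substituting $\hat\varphi$ and $\hat\Lambda_a^{\hat\varphi}$ in \eqref{eq:S}.

\begin{proposition}
At each member of $\mathcal P(\rho,L)$ with $E|\log Z|\le L$, we have $\sup_{t\le\tau}|\hat S_{aa'}(t)-S_{aa'}(t)|\to0$ almost surely for all $a,a'$.
\end{proposition}

\begin{proof}
By tightness, Fatou's lemma and uniform integrability, $\mathcal K$ is compact under weak convergence. The model term in the criterion, and the right side of \eqref{eq:S}, are continuous functions of $(\varphi,\hat S_a(t))\in\mathcal K\times(0,1]$. For each $s$, the estimators $\hat S_a$ and $\hat\chi_a(\cdot,s)$ converge almost surely and uniformly on $[0,\tau]$, and $S_{aa}(\tau)>0$. By Fubini's theorem and bounded convergence, the criterion converges almost surely and uniformly on $\mathcal K$ to a continuous limit. This limit vanishes exactly at the structures equivalent to the truth. Every limit point of $\hat\varphi$ is therefore such a structure, and Theorem~\ref{thm:main}(a) shows that it gives the true curves.
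\end{proof}

\section{Discussion}\label{sec:disc}

Under independent effect heterogeneity and the moment conditions (A6), the covariance condition that \citet{WLS22} found for a linear outcome also identifies natural effects on the survival curve in a Cox model. Its weakening to $\beta\in\col(\Sigma)$ is exact. For the log hazard effects, the minimax rate falls short of $n^{-1/2}$ by an amount set by the tail of the frailty.

The results have limits. Independence of $B$ and $U$ is a substantive assumption. The confounder must multiply the hazard by a factor that is constant in time, and the models have no exposure-mediator interaction on the log hazard scale. For the survival curves we prove consistency but no rate. Their identification uses analytic continuation, so estimation may be ill-posed when follow-up is short. Theorem~\ref{thm:np} concerns identification only, and we do not know whether its exceptional values of $\theta_1$ occur. We have not studied finite-sample performance or a data-driven choice of $k$.

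\end{document}
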